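# On the Exact Stability Threshold of Nonlinear SGD: Beyond the Worst Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear analysis predicts that minibatch noise lowers the largest stable step size, and recent work has shown that nonlinear terms can lower it further, down to the threshold of the sharpest batch. The same work characterized stable oscillations of gradient descent (GD) by the sign of a flip coefficient. We ask what this sign means for stochastic gradient descent (SGD) at an interpolating minimum, and find that it selects the stability threshold in expectation. For any batch size, under a genericity condition, local stability extends past the worst-batch threshold if and only if the sharpest batches have positive coefficients. When the batch losses are close to the full loss, we locate the threshold exactly. It is the worst-batch threshold if the coefficient is negative, and the zero of the Lyapunov exponent if it is positive. In the second case, the leading noise correction has the size predicted by mean-square linear analysis and the opposite sign. Hence all moments of SGD can converge exponentially at step sizes for which GD is unstable. We also determine the exponential rates of the moments and the oscillation amplitude beyond the threshold. Finally, we prove a global version for large batches, which covers robust linear regression.

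## 1 Introduction

The step size of a gradient method restricts the minima at which it can settle. For GD, a minimum of sharpness $\lambda$ loses stability at $\eta_{\rm GD}=2/\lambda$, and neural network training typically operates near this value (Cohen et al., 2021). For SGD, the standard benchmark is the mean-square threshold $\eta_{\rm ms}$ of the linearized dynamics (Wu et al., 2018; Ma and Ying, 2021; Mulayoff and Michaeli, 2024). It never exceeds $\eta_{\rm GD}$, so in this theory noise can only reduce stability.

Mulayoff and Stich (2026) examined what linearization misses. For GD, they showed that oscillations just above $\eta_{\rm GD}$ are stable when an explicit flip coefficient $C_0$ is positive. For SGD, they proved stability in expectation below the threshold $\eta_{\rm wb}$ of the worst batch, and divergence in expectation whenever one batch diverges superlinearly. These results do not cover batches that are linearly unstable but oscillate stably. This raises the question we study: *if the oscillations are stable, where does SGD lose stability in expectation?* One might expect the mean-square threshold to become correct again.

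We show that the answer is different. First, for any batch size, the flip coefficients of the sharpest batches decide whether stability survives the crossing of $\eta_{\rm wb}$ (Thm. 1). We then consider batch losses that are uniformly close to the full loss, and find the exact threshold (Thm. 2). It equals $\eta_{\rm wb}$ when $C_0<0$. When $C_0>0$, it is the step size $\eta_{\rm Ly}$ at which the Lyapunov exponent vanishes. If $s^2$ is the relative variance of the batch curvature along the sharpest direction, then to leading order
$$
\eta_{\rm ms}\approx\eta_{\rm GD}(1-s^2),\qquad \eta_{\rm Ly}\approx\eta_{\rm GD}(1+s^2).
$$
Thus noise can raise the threshold, even in the mean-square sense.

Next, we describe the dynamics on both sides of $\eta_{\rm Ly}$. Below it, the $p$th moment decays at the best linear rate among all orders $q\le p$, so sufficiently high moments can share one rate (Thm. 3). Above it, the mean squared amplitude is asymptotically the Lyapunov exponent divided by $C_0$ (Thm. 4). For large batches, a global assumption on GD lets us drop uniform closeness and prove convergence from every initial point (Thm. 5).

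Our main tool is a family of functions $V_q$ that behave like the $q$th power of the distance to the minimum. In expectation, one step of nonlinear SGD multiplies $V_q$ by the exact linear growth factor, times a correction whose direction is set by the sign of $C_0$. No additional error term appears, which is what makes the thresholds and rates exact.

## 2 Preliminaries

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be of class $C^5$, and let $x^*$ be interpolating, in the sense that $\nabla f_i(x^*)=0$ for all $i$. Let $M$ bound the derivatives of orders two to five of every $f_i$ on the unit ball around $x^*$. Write $\mathcal L$ for the average of all the $f_i$, and $\mathcal L_{\mathcal B}$ for their average over a batch $\mathcal B$. The Hessians of these losses at $x^*$ are $H$ and $H_{\mathcal B}$. SGD iterates
$$
x_{t+1}=\psi_{\mathcal B_t}(x_t),\qquad \psi_{\mathcal B}(x)=x-\eta\nabla\mathcal L_{\mathcal B}(x),
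$$
where the $\mathcal B_t$ are independent uniform subsets of $[n]$ of size $B$.

No condition at $x^*$ can decide whether an orbit that leaves a neighborhood will come back. Our local results therefore use the following notion.

**Definition 1 (Stability in Expectation).** Let $\tau$ be the first time at which $\|x_t-x^*\|>r$. We call $x^*$ *stable in expectation within radius $r$* if $\mathbb E\|x_{t\wedge\tau}-x^*\|\to0$ for all $x_0$ in some neighborhood of $x^*$.

Equivalently, iterates started near $x^*$ never leave the ball, and $\mathbb E\|x_t-x^*\|^p\to0$ for every $p>0$.

**Definition 2 (Flip Coefficient).** A loss $\mathcal L$ is *regular* if its Hessian at $x^*$ has eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. With orthonormal eigenvectors $v=v_1,\dots,v_d$, its flip coefficient is
$$
C_0(\mathcal L)=\frac1\lambda\left(\sum_{i=1}^d\frac{\big(\mathcal D^3\mathcal L(x^*)[v,v,v_i]\big)^2}{\lambda_i}-\frac13\,\mathcal D^4\mathcal L(x^*)[v]^4\right).\tag{1}
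$$

The inequality $C_0>0$ is the criterion of Mulayoff and Stich (2026) for stable oscillations of GD.

**Definition 3 (Linear Exponents).** Let $\Pi_t=(I-\eta H_{\mathcal B_{t-1}})\cdots(I-\eta H_{\mathcal B_0})$. The moment exponent of order $q\geq0$ and the Lyapunov exponent are
$$
\Lambda(q)=\lim_{t\to\infty}\tfrac1t\log\mathbb E\|\Pi_t\|^q,\qquad \gamma=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|\Pi_t\|.
$$

The function $\Lambda$ is convex, with $\Lambda(0)=0$. The mean-square threshold $\eta_{\rm ms}$ is the step size at which $\Lambda(2)$ changes sign. The worst-batch threshold is $\eta_{\rm wb}=2/\max_{\mathcal B}\lambda_{\max}(H_{\mathcal B})$. If all $H_{\mathcal B}\succ0$ and $\eta<\eta_{\rm wb}$, every batch map is a contraction near $x^*$, so $x^*$ is stable within any radius.

## 3 Warmup

We begin with two problems that have the same linearization. Take $d=B=1$, $n=2$, and
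$$
f_1=\tfrac54f_\pm,\qquad f_2=3f_\pm,\qquad f_\pm(x)=\tfrac12x^2\pm\tfrac14x^4 .
$$
For either sign,
$$
\eta_{\rm wb}=\tfrac23<\eta_{\rm ms}=\tfrac{136}{169}<\eta_{\rm GD}=\tfrac{16}{17}.
$$
With $f_+$, the second batch diverges superlinearly for every $\eta>2/3$, and so SGD diverges in expectation (Mulayoff and Stich, 2026). With $f_-$, SGD converges at a step size above all three thresholds.

**Proposition 1 (SGD Converges Where GD Is Unstable).** Consider the problem built from $f_-$, with $\eta=1$ and $x_0^2\le2/5$. Then $\mathbb E|x_t|^p\le0.96^t$ for all $p\ge1/2$.

*Proof.* The batch maps are $-\frac x4(1-5x^2)$ and $-x(2-3x^2)$. On the interval $x^2\le2/5$, they multiply $|x|$ by at most $1/4$ and $2$, respectively. The square of the second map is at most $32/81<2/5$ there, so the interval is invariant. Hence
$$
\mathbb E|x_t|^p\le\mathbb E|x_t|^{1/2}\le\Big(\tfrac{1/2+\sqrt2}{2}\Big)^t\le0.96^t.\qquad\blacksquare
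$$

In this example, the linearized mean square grows by a factor of $65/32$ per step. That growth comes from rare trajectories that become enormous. Stable oscillations cap those trajectories, and a low moment then controls all the higher ones. In general, quadratic terms and the coupling between directions prevent such a pathwise comparison. We will replace it by an identity in expectation.

## 4 The Stability Threshold in Expectation

We first determine when the worst batch sets the threshold. Call a batch *critical* if $\lambda_{\max}(H_{\mathcal B})=2/\eta_{\rm wb}$.

**Theorem 1 (Crossing the Worst-Batch Threshold).** Let $B<n$, and let $H_{\mathcal B}\succ0$ for all batches. Assume that every critical batch loss is regular with nonzero flip coefficient, and that no two critical batches have parallel top eigenvectors. Then for every sufficiently small $r$ there is $\delta>0$ such that, for $\eta\in[\eta_{\rm wb},\eta_{\rm wb}+\delta]$,
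$$
x^*\text{ is stable in expectation within radius }r\iff C_0(\mathcal L_{\mathcal B})>0\text{ for every critical batch }\mathcal B .
$$

The proof is in App. IV. The condition on eigenvectors is vacuous when the critical batch is unique, but it cannot be dropped. The losses $x^2/2\pm x^3/3$ both have $C_0>0$, yet alternating them at $\eta=2$ gives the map $x+4x^2+O(x^3)$, which leaves every small ball.

Theorem 1 does not say how far stability extends. To answer this, assume that $\mathcal L$ is regular, and call the batches *$\varepsilon$-homogeneous* if
$$
\|\mathcal D^j\mathcal L_{\mathcal B}(x^*)-\mathcal D^j\mathcal L(x^*)\|\le\varepsilon\qquad\text{for }j=2,3,4\tag{2}
$$
and every $\mathcal B$. This holds for any dataset once $2M(n-B)/n\le\varepsilon$. The individual sample Hessians may be singular. Define
$$
\chi_{\mathcal B}=v^{\rm T}H_{\mathcal B}v,\qquad s^2=\frac{\operatorname{Var}\chi_{\mathcal B}}{\lambda^2},\qquad m_3=\mathbb E\|H_{\mathcal B}-H\|^3,\qquad I_\varepsilon=\Big[\frac2{\lambda+\varepsilon},\frac2{\lambda-\varepsilon}\Big].
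$$
The window $I_\varepsilon$ contains $\eta_{\rm wb}$ and $\eta_{\rm GD}$.

From now on, fix an arbitrary largest moment order $\bar p\ge2$. Unless stated otherwise, the positive constants $K,c,\kappa,r_0$, and those implicit in $O(\cdot)$, depend only on $d$, $M$, $\bar p$, and lower bounds for $\lambda_d$, $\lambda_1-\lambda_2$ and $|C_0|$. They do not depend on $n$ or $B$.

**Theorem 2 (Exact Threshold).** Let $\mathcal L$ be regular with $C_0\ne0$. For every $r\in(0,r_0]$ there is $\varepsilon_0>0$, depending only on $r$ and the quantities above, such that the following holds for $\varepsilon$-homogeneous batches with $\varepsilon\le\varepsilon_0$. The exponent $\gamma$ has a unique zero $\eta_{\rm Ly}$ in $I_\varepsilon$, and
$$
\eta_{\rm Ly}=\eta_{\rm GD}\big(1+s^2+O(m_3)\big),\qquad \eta_{\rm ms}=\eta_{\rm GD}\big(1-s^2+O(m_3)\big).\tag{3}
$$
Moreover, for $0<\eta\le2/(\lambda-\varepsilon)$:

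1. If $C_0<0$, then $x^*$ is stable in expectation within radius $r$ if and only if $\eta<\eta_{\rm wb}$.
2. If $C_0>0$, then $x^*$ is stable in expectation within radius $r$ when $\eta<\eta_{\rm Ly}$, and is not when $\eta>\eta_{\rm Ly}$.

The higher derivatives thus enter only through one sign, which chooses between two thresholds determined by the Hessians. Both thresholds are exact for the given dataset and batch size; only their expansion (3) is asymptotic.

The error in (3) satisfies $m_3\le\varepsilon\,\mathbb E\|H_{\mathcal B}-H\|_F^2$, and the ratio of this last expectation to $s^2$ does not depend on $B$. So if a fixed fraction of the Hessian variance lies in the entry $\chi_{\mathcal B}$, then $\eta_{\rm ms}<\eta_{\rm GD}<\eta_{\rm Ly}$ for small $\varepsilon$. The theorem is proved in Sec. 6.4.

## 5 Rates, Oscillations, and Large Batches

In this section we assume $C_0>0$. Lower bounds require a restriction on $x_0$, since the batch maps may share a rapidly contracting invariant manifold. We call $x_0$ *aligned* if $0<\|x_0-x^*\|<r/4$ and the angle between $x_0-x^*$ and the line $\mathbb Rv$ is at most $\kappa/4$.

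**Theorem 3 (Exact Rates).** In the setting of Thm. 2, let $C_0>0$, $\eta\in I_\varepsilon$ and $0<p\le\bar p$. If $\|x_0-x^*\|<r/4$, then the iterates stay within distance $r$ of $x^*$, and
$$
\mathbb E\|x_t-x^*\|^p\le K\|x_0-x^*\|^q\,e^{t\Lambda(q)}\qquad\text{for all }0<q\le p.\tag{4}
$$
If $x_0$ is aligned, then
$$
\lim_{t\to\infty}\frac1t\log\mathbb E\|x_t-x^*\|^p=\min_{0\le q\le p}\Lambda(q).\tag{5}
$$

Linearization predicts the rate $\Lambda(p)$. By (5), this is correct only while $\Lambda$ is decreasing, and beyond its minimizer the rate no longer depends on $p$.

To see the size of the effect, write $\eta=\eta_{\rm GD}(1+\theta s^2)$ with $\theta$ bounded. Expansion (14) below gives
$$
\Lambda(q)=2s^2q(q+\theta-1)+O(qm_3).
$$
For $-3<\theta<1$, the true mean-square rate is therefore $-s^2(1-\theta)^2/2+O(m_3)$, while the linear prediction is $4s^2(1+\theta)+O(m_3)$. The two differ even where the linear system is mean-square stable. The linear rate still describes the initial transient when $x_0$ is very close to $x^*$.

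**Theorem 4 (Stable Oscillations in SGD).** In the setting of Thm. 3, let $\eta>\eta_{\rm Ly}$ and let $x_0$ be aligned. Then $\inf_t\mathbb E\|x_t-x^*\|^p>0$. Almost surely, for each integer $1\le j\le\bar p/2$, every limit point of $\frac1t\sum_{k<t}\|x_k-x^*\|^{2j}$ equals
$$
\big(1+O(\sqrt\varepsilon)\big)\,\frac{\gamma}{C_0}\prod_{i=1}^{j-1}\frac{\Lambda(2i)}{2iC_0}.
$$

The proof is in App. V. For GD, $\gamma=\log(\eta\lambda-1)$, and we recover the amplitude of the period-2 cycle. For SGD, the leading terms are the moments of a Gamma distribution with shape $(\theta-1)/2$ and scale $4s^2/C_0$.

When $1\ll B\ll n$, most batches satisfy (2), but a few do not. Those batches can carry the iterates far from $x^*$, so a global assumption is needed. It is enough to have bounded derivatives and a global Lyapunov function for GD.

**Theorem 5 (Large Batches).** Let $\mathcal L$ be regular with $C_0>0$, and let $M$ bound the derivatives of orders one to five of every $f_i$ on $\mathbb R^d$. Let $\psi$ be the GD map with step size $\eta_{\rm GD}$. Assume that there is a Lipschitz function $\Xi(x)\ge\|x-x^*\|$ such that
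$$
\inf_{\|x-x^*\|\ge a}\big[\Xi(x)-\Xi(\psi(x))\big]>0\qquad\text{for every }a>0.\tag{6}
$$
Fix $\Theta>0$, take $r=r_0$, and put
$$
R_p=\min_{0\le q\le p}\big[2q(\eta/\eta_{\rm GD}-1)+2q(q-1)s^2\big].
$$
If $B\ge B_0$, $|\eta-\eta_{\rm GD}|\le\Theta/B$ and $0<p\le\bar p$, then for every $x_0\in\mathbb R^d$,
$$
\limsup_{t\to\infty}\frac1t\log\mathbb E\|x_t-x^*\|^p\le R_p+KB^{-3/2}.
$$
For aligned $x_0$, the corresponding lower limit is at least $R_p-KB^{-3/2}$. Here $B_0$ and $K$ depend also on $\Theta$, the Lipschitz constant of $\Xi$, and the margins in (6).

The proof is in App. VI. If $B\le n/2$ and the sample curvatures along $v$ have variance bounded below, then $s^2$ is of order $1/B$. For each fixed $\theta<1$ and $p>0$, and all large $B$, the $p$th moment then converges exponentially from every initial point. This includes $0<\theta<1$, where $x^*$ is linearly unstable for GD.

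For example, the assumptions hold for noiseless robust regression, $f_i(x)=\log\cosh\langle a_i,x-x^*\rangle$, whenever $\frac1n\sum_ia_ia_i^{\rm T}$ is positive definite with a simple top eigenvalue (App. VI). Least squares on the same data has the same linearization, and for large $B$ it is mean-square unstable at every fixed $\theta>-1$.

## 6 Derivations

We set $x^*=0$. Section 6.1 introduces the main identity. Sections 6.2 and 6.3 use it to prove Thm. 3, and Sec. 6.4 completes the proof of Thm. 2.

### 6.1 Normal Form and a Moment Identity

Identify $\mathbb R^d$ with $\mathbb Rv\oplus v^\perp$. Let $J$ be the restriction of $I-\eta_{\rm GD}H$ to $v^\perp$, and put $\mu=\max\{\|J\|,1/2\}<1$. We use the following version of the flip normal form, proved in App. I.

**Lemma 1 (Normal Form).** There is a local polynomial change of coordinates $y=(u,w)=\Phi(x)$, with $\Phi(0)=0$ and $\mathcal D\Phi(0)=I$, in which GD with step size $\eta_{\rm GD}$ becomes
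$$
F(u,w)=\Big(-u+C_0u^3+O(\|w\|^2+u^2\|w\|+u^4),\ \ Jw+O(|u|\|w\|+\|w\|^2+|u|^3)\Big).
$$

An *$\varepsilon$-perturbation* is a random map $G$ with finitely many values, each of which fixes $0$, has $C^4$ norm $O(1)$ near $0$, and has its first three derivatives at $0$ within $O(\varepsilon)$ of those of $F$. Under (2), and for $\eta\in I_\varepsilon$, the map $G=\Phi\circ\psi_{\mathcal B}\circ\Phi^{-1}$ is of this kind, with $\mathcal DG(0)=I-\eta H_{\mathcal B}$. Sections 6.1–6.3 allow arbitrary probabilities on the values of $G$. A prime on a coordinate denotes its value after one step.

**Lemma 2 (Moment Identity).** Let $C_0\ne0$. There are $\kappa,r_1>0$ such that the following holds for every $\varepsilon$-perturbation with $\varepsilon$ small. Let $\mathcal K=\{u\ne0,\ \|w\|\le\kappa|u|\}$ and $z=w/u$. The exponent $\Lambda$ of the matrices $\mathcal DG(0)$ extends analytically to $[-\bar p,\bar p]$, with $\Lambda'(0)=\gamma$ and $\Lambda(q)=O(\varepsilon|q|)$. If $y\in\mathcal K$ and $\|y\|\le r_1$, then $G(y)\in\mathcal K$ and
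$$
u'=-u\big(1+O(\varepsilon+|u|)\big),\qquad\|z'\|\le\mu\|z\|+O(\varepsilon+|u|).\tag{7}
$$
Furthermore, there are functions $V_q(y)=|u|^qe^{qb_q(y)}$ on $\mathcal K\cap\{\|y\|\le2r_1\}$, analytic in $q\in[-\bar p,\bar p]$, such that for the same points $y$,
$$
\mathbb E\,V_q(G(y))=V_q(y)\exp\big(\Lambda(q)-q\,\Gamma_q(y)\,u^2\big).\tag{8}
$$
Both $b_q$ and $\partial_q(qb_q)$ are $O(\varepsilon+|u|)$. Both $\Gamma_q$ and $\tilde\Gamma_q=\partial_q(q\Gamma_q)$ equal $C_0+O(\varepsilon+|u|+\|z\|)$, and lie between $C_0/2$ and $2C_0$.

The proof is in App. II. The essential point is that the exponent in (8) has no term of order $u$. Such a term, however small its coefficient, would dominate $C_0u^2$ near the minimum.

### 6.2 Confinement and the Upper Bound

Let $C_0>0$. By Lemma 1, near the origin,
$$
\|F(y)\|^2\le u^2-2C_0u^4+\mu^2\|w\|^2+O\big(\|y\|(u^4+\|w\|^2)\big)\le\|y\|^2-c\|y\|^4 .
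$$
Since $G(y)-F(y)=O(\varepsilon\|y\|+\|y\|^4)$, every value of $G$ satisfies
$$
\|G(y)\|\le\|y\|\big(1+K\varepsilon-c\|y\|^2\big)\tag{9}
$$
on a fixed small ball. The right-hand side is increasing in $\|y\|$ there. Hence $U=\{\|y\|\le r/2\}$ is invariant once $K\varepsilon\le cr^2/4$, and every orbit in $U$ has $\limsup_t\|y_t\|^2=O(\varepsilon)$. For small $r$, the set $\Phi^{-1}(U)$ lies between the balls of radii $r/4$ and $r$. This proves the confinement in Thm. 3.

To extend (8) outside the cone, fix $0<q\le\bar p$ and define on $U$
$$
N(y)=\begin{cases}\max\{V_q(y)^{1/q},\,2\|w\|/\kappa\},&y\in\mathcal K,\\ 2\|w\|/\kappa,&y\notin\mathcal K.\end{cases}
$$
Then $c\|y\|\le N(y)\le K\|y\|$, uniformly in $q$. We claim that
$$
\mathbb E\,N(G(y))^q\le e^{\Lambda(q)}N(y)^q\qquad\text{on }U.\tag{10}
$$
Let $y\ne0$, and write $o$ for quantities that are $O(\varepsilon+r)$. We have $2\|w'\|/\kappa\le(\mu+o)N(y)$. Whenever $G(y)\in\mathcal K$, we also have $V_q(G(y))^{1/q}=|u|+o\,N(y)$. Put $\mu_1=(1+\mu)/2$ and consider two cases.

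Suppose that $|u|\ge\mu_1N(y)$. Then $y\in\mathcal K$, because $|u|\le N(y)/2$ off the cone. Thus $G(y)\in\mathcal K$, and the maximum defining $N(G(y))$ is attained by its first entry for every value of $G$. Now (10) follows from (8) and $\Gamma_q>0$.

Suppose instead that $|u|<\mu_1N(y)$. Then $N(G(y))\le(\mu_1+o)N(y)\le e^{\Lambda(q)/q}N(y)$, since $\Lambda(q)/q=O(\varepsilon)$. This again gives (10).

Iterating (10) and using $\|y\|^p\le\|y\|^q$ on $U$ proves (4).

### 6.3 The Lower Bound

For small $r$, an aligned $x_0$ has $y_0\in\mathcal K\cap U$, and the orbit stays in this set.

**The case $\gamma>0$.** Choose $q\in(0,1]$ with $\Lambda(-q)<0$. Since $u^2V_{-q}$ is bounded, (8) gives $\mathbb EV_{-q}(G(y))\le e^{\Lambda(-q)}V_{-q}(y)+K$. Therefore
$$
\sup_t\mathbb E|u_t|^{-q}<\infty,\qquad\text{and by Jensen's inequality}\qquad\inf_t\mathbb E|u_t|^p>0 .\tag{11}
$$
This proves (5), whose right-hand side is zero in this case.

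**The case $\gamma\le0$.** Let $q$ minimize $\Lambda$ on $[0,p]$. Then $\Lambda'(q)\le0$ and $(p-q)\Lambda'(q)=0$. Define a new chain, with expectation $\tilde{\mathbb E}$, by reweighting the choice of $G$ at $y$ with the factor $V_q(G(y))/\mathbb EV_q(G(y))$. Multiplying these factors along a path and using (8),
$$
\mathbb E\big[V_q(y_t)|u_t|^{p-q}\big]=V_q(y_0)\,e^{t\Lambda(q)}\,\tilde{\mathbb E}\exp\Big((p-q)\log|u_t|-q\sum_{k<t}\Gamma_q(y_k)u_k^2\Big).\tag{12}
$$
Let $\ell=\partial_q\log V_q=\log|u|+O(1)$. The logarithmic derivative of (8) in $q$ shows that
$$
\ell(y_t)=\ell(y_0)+t\Lambda'(q)-\sum_{k<t}\tilde\Gamma_q(y_k)u_k^2+Y_t ,\tag{13}
$$
where $Y_t$ is a martingale for the new chain, with $Y_0=0$. Its increments are bounded by (7).

Put $D_t=\sum_{k<t}u_k^2$. From (13), $u_t^2\le Ke^{2Y_t-C_0D_t}$, and so
$$
e^{C_0D_{t+1}}-e^{C_0D_t}\le Ke^{C_0D_t}u_t^2\le Ke^{2Y_t}.
$$
Summing gives $C_0D_t\le\log(1+Kt)+2\max_{k\le t}Y_k$. Doob's inequality then yields $\tilde{\mathbb E}D_t=O(\sqrt t)$.

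Taking expectations in (13), we get $(p-q)\,\tilde{\mathbb E}\log|u_t|\ge-K\sqrt t$ for $t\ge1$, where $K$ now depends on $y_0$. Jensen's inequality in (12) gives
$$
\mathbb E|u_t|^p\ge\exp\big(t\Lambda(q)-K\sqrt t\big).
$$
Together with (4), this proves Thm. 3. $\blacksquare$

### 6.4 Locating the Threshold

The remaining ingredient concerns only the linearized dynamics, and is proved in App. III. At $q=0$, we read $\Lambda(q)/q$ as $\gamma$.

**Lemma 3 (Expansion of the Exponents).** Consider any distribution on batches satisfying (2), with $\varepsilon$ small, and put $\nu=\|\mathbb EH_{\mathcal B}-H\|+\mathbb E\|H_{\mathcal B}-H\|^2$. For $0\le q\le\bar p$, the ratio $\Lambda(q)/q$ is continuous and strictly increasing in $\eta\in I_\varepsilon$, and
$$
\Lambda(q)=\log\mathbb E(\eta\chi_{\mathcal B}-1)^q+O(q\nu^2).
$$

For uniform batches, $\mathbb EH_{\mathcal B}=H$ and $\nu^2=O(m_3)$. A Taylor expansion gives
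$$
\frac{\Lambda(q)}q=2\Big(\frac\eta{\eta_{\rm GD}}-1\Big)+2(q-1)s^2+O\big((\eta-\eta_{\rm GD})^2+m_3\big).\tag{14}
$$
At the endpoints of $I_\varepsilon$, the first term has opposite signs and size of order $\varepsilon$, while the other terms are $O(\varepsilon^2)$. Thus $\Lambda(q)/q$ has exactly one zero in $I_\varepsilon$. Solving (14) for $q=0$ and $q=2$, and using $s^4=O(m_3)$, gives (3).

All step sizes below $\eta_{\rm wb}$ are stable, so it remains to consider $\eta\in I_\varepsilon$.

Let $C_0>0$. If $\eta<\eta_{\rm Ly}$, then $\Lambda(q)<0$ for small $q>0$, and Thm. 3 gives stability. If $\eta>\eta_{\rm Ly}$, then (11) rules it out.

Let $C_0<0$ and $\eta\ge\eta_{\rm wb}$. Apply Lemma 2 to the deterministic map $G$ of a critical batch. Its exponent is $\Lambda(1)=\log\|I-\eta H_{\mathcal B}\|\ge0$, so
$$
V_1(G(y))\ge V_1(y)\,e^{|C_0|u^2/2}\qquad\text{for }y\in\mathcal K,\ \|y\|\le r_1 .\tag{15}
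$$
While an orbit of $G$ stays in this region, $V_1$ increases, so $|u|$ is bounded below and $V_1$ grows geometrically. Every orbit starting in $\mathcal K$ therefore leaves the ball of radius $r\le r_1/2$ in finite time. SGD follows this finite orbit with positive probability, so $x^*$ is not stable. This proves Thm. 2. $\blacksquare$

## 7 Related Work

**Oscillations in GD.** Chen and Bruna (2023) obtained the univariate condition for stable period-2 cycles. Mulayoff and Stich (2026) derived the multivariate coefficient (1) from the flip normal form (Kuznetsov, 1998), and Gan (2026) used a flip coefficient near manifolds of minima. Hofmann (2026) studied a flip driven by additive label noise through a diffusion approximation. At an interpolating minimum the noise is multiplicative, which preserves the fixed point and moves its threshold.

**Stability of SGD.** The closest work is Mulayoff and Stich (2026), whose guarantee in expectation stops at $\eta_{\rm wb}$. Convergence bounds under interpolation, such as those of Ma et al. (2018), use step sizes within the mean-square stable range. Ziyin et al. (2023) studied stability in probability, and observed that it can hold when GD is unstable. Chemnitz and Engel (2024) proved that the sign of the Lyapunov exponent determines which regular minima belong to the support of the limit of SGD. These notions allow escape with positive probability, so they do not control moments. In particular, they do not distinguish the two cases of Thm. 2. Other recent nonlinear analyses address the sharpness gap (Liao et al., 2026), large spikes (Gess and Heydecker, 2026), and returns to a stable set under the cross-entropy loss (Emmanouilidis et al., 2026). To our knowledge, the selection of the threshold by $C_0$ and the rate formula (5) are new for SGD.

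**Stochastic bifurcations.** Stabilization by multiplicative noise is classical. Hitczenko and Medvedev (2015) proved it in probability for random maps, and the scalar version of the shift in $\eta_{\rm Ly}$ appears there. Lyapunov functions built from moment exponents (Arnold, 1984) were developed by Baxendale and Stroock (1988), and Baxendale (1994) analyzed a stochastic Hopf bifurcation. Analyticity of exponents in the presence of an invariant cone goes back to Ruelle (1979). The Gamma law and the saturation of relaxation rates are known for the solvable scalar diffusion with cubic drift (Schenzle and Brand, 1979; Graham and Schenzle, 1982). A minimum over moment orders also governs weakly subcritical branching processes in random environments (Geiger et al., 2003). Our addition to these methods is the correction in Lemma 2, which gives exact statements for multivariate maps with random quadratic terms.

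## 8 Conclusion, Limitations, and Future Directions

We showed that the coefficient governing the oscillations of GD also selects the stability threshold of SGD. For nearly homogeneous batches, a negative coefficient makes the worst batch decisive. A positive coefficient keeps every moment stable up to the Lyapunov threshold, which can lie above the threshold of GD.

**Limitations and future directions.** Theorem 2 needs a small $\varepsilon$, which we did not quantify, and for $C_0>0$ it leaves the single step size $\eta=\eta_{\rm Ly}$ undecided. For $C_0<0$, instability means escape from a fixed ball, and what follows the escape depends on the global loss. Theorem 5 determines rates only up to $O(B^{-3/2})$. The exact threshold for small, strongly heterogeneous batches with stable oscillations remains open. So does the extension to manifolds of minima, where excursions also change the minimum being approached.

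# Appendix

## I Proof of Lemma 1

Write $x=(\xi,x_\perp)$ and $\eta=\eta_{\rm GD}$. With all derivatives taken at $0$, set
$$
a_2=-\tfrac\eta2\mathcal D^3\mathcal L[v]^3,\qquad a_3=-\tfrac\eta6\mathcal D^4\mathcal L[v]^4,\qquad e=-\tfrac\eta2\sum_{i\ge2}\mathcal D^3\mathcal L[v,v,v_i]\,v_i,\qquad\bar e=(I-J)^{-1}e .
$$
One step of GD is
$$
\begin{aligned}
\xi'&=-\xi+a_2\xi^2+2\xi\langle e,x_\perp\rangle+a_3\xi^3+O(\|x_\perp\|^2+\xi^2\|x_\perp\|+\xi^4),\\
x_\perp'&=Jx_\perp+\xi^2e+O(|\xi|\|x_\perp\|+\|x_\perp\|^2+|\xi|^3).
\end{aligned}
$$
Define
$$
w=x_\perp-\xi^2\bar e,\qquad u=\xi-\tfrac{a_2}2\xi^2-2\xi\langle\bar e,w\rangle .
$$
Since $e+J\bar e=\bar e$, we obtain $w'=Jw+O(|\xi|\|w\|+\|w\|^2+|\xi|^3)$. Up to terms of order $\|w\|^2+\xi^2\|w\|+\xi^4$,
$$
\xi'=-\xi+a_2\xi^2+2\xi\langle e,w\rangle+(a_3+2\langle e,\bar e\rangle)\xi^3,\qquad \xi'^2=\xi^2-2a_2\xi^3,\qquad\xi'\langle\bar e,w'\rangle=-\xi\langle J\bar e,w\rangle .
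$$
To the same order, these combine to give $u'=-u+(a_3+a_2^2+2\langle e,\bar e\rangle)u^3$. Since $I-J=\eta H$ on $v^\perp$ and $\eta=2/\lambda$, the cubic coefficient equals (1). $\blacksquare$

## II Proof of Lemma 2

**Coordinates on the cone.** For $\|z\|\le1/2$ and small $u\ne0$, write
$$
G(u,uz)=-u\,g(u,z)\,\big(1,Z(u,z)\big),
$$
so that $u'=-ug$ and $z'=Z$. By Taylor's theorem,
$$
g=g_0+ug_1+u^2g_2+O(|u|^3),\qquad Z=Z_0+uZ_1+u^2Z_2+O(|u|^3).
$$
The coefficients are rational functions of $z$, determined by the first three derivatives of $G$ at $0$. Their denominators are powers of $g_0$. For $G=F$, Lemma 1 gives
$$
g_0\equiv1,\qquad Z_0(z)=-Jz,\qquad g_1(0)=0,\qquad Z_1(0)=0,\qquad g_2(0)=-C_0.\tag{16}
$$
For general $G$, each coefficient differs from that of $F$ by $O(\varepsilon)$, uniformly on the complex unit ball $\mathbb B\subset\mathbb C^{d-1}$. This proves (7). It also shows that, for small $\varepsilon$, the map $Z_0$ sends $\mathbb B$ into the ball of radius $(1+\mu)/2$.

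**An operator on first-order expansions.** Let $X$ be the Banach space of pairs $h=(h_0,h_1)$ of bounded holomorphic functions on $\mathbb B$. When $d=1$, this is $\mathbb C^2$. For complex $q$ with $|q|\le\bar p+1$, put $V=|u|^q(h_0(z)+uh_1(z))$. Then
$$
|u|^{-q}\,\mathbb EV(G(y))=\mathbb E\big[g^q\big(h_0(Z)-ug\,h_1(Z)\big)\big]=(T_qh)_0+u\,(T_qh)_1+O(u^2),\tag{17}
$$
where
$$
\begin{aligned}
(T_qh)_0&=\mathbb E\big[g_0^q\,h_0(Z_0)\big],\\
(T_qh)_1&=\mathbb E\Big[g_0^q\Big(q\frac{g_1}{g_0}h_0(Z_0)+\mathcal Dh_0(Z_0)Z_1-g_0\,h_1(Z_0)\Big)\Big].
\end{aligned}
$$
Because $Z_0$ maps strictly inside $\mathbb B$, Cauchy's estimates show that $T_q$ is bounded on $X$ and holomorphic in $q$. They also give $\|T_q-T_q^F\|=O(\varepsilon)$, where $T_q^F$ is the operator for $G=F$.

The operator $T_q^F$ is block triangular, with diagonal blocks $S$ and $-S$, where $(S\varphi)(z)=\varphi(-Jz)$. The Schwarz lemma gives $\|S^k\varphi-\varphi(0)\|_\infty\le2\mu^k\|\varphi\|_\infty$. Thus $1$ is an algebraically simple eigenvalue of $T_q^F$, and the rest of the spectrum lies in $\{-1\}\cup\{|\zeta|\le\mu\}$. The resolvent is uniformly bounded on the circle $|\zeta-1|=(1-\mu)/2$. The eigenvector has $h_0\equiv1$ and $h_1+Sh_1=qg_1$, so $h_1(0)=0$.

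We use the following standard fact (Kato, 1976, Chs. IV and VII). Suppose that a circle in the resolvent set of a bounded operator encloses only one point of the spectrum, an algebraically simple eigenvalue. Then the same holds for all nearby operators. The eigenvalue and its spectral projection are holomorphic and Lipschitz functions of the operator, with constants controlled by the resolvent on the circle.

It follows that $T_q$ has a simple eigenvalue $\vartheta(q)=1+O(\varepsilon)$. Its eigenvector $h^q$, normalized by $h_0^q(0)=1$, is within $O(\varepsilon)$ of the one for $F$. Both are holomorphic in $q$. By uniqueness, they are real for real $q$ and $z$, and they satisfy $\vartheta(0)=1$ and $h^0=(1,0)$. We define
$$
V_q(y)=|u|^q\big(h_0^q(z)+u\,h_1^q(z)\big).
$$

**The second-order term.** For $h=h^q$, the first two terms on the right of (17) sum exactly to $\vartheta(q)(h_0^q+uh_1^q)$. The coefficient of $u^2$ is the expectation of a smooth expression in the $g_j$, the $Z_j$, and the derivatives of $h^q$ of order at most two at $Z_0$. It is therefore within $O(\varepsilon+\|z\|)$ of its value for $F$ at $z=0$. By (16) and $h_1(0)=0$, that value is $-qC_0$. Hence
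$$
\log\frac{\mathbb EV_q(G(y))}{\vartheta(q)V_q(y)}+qC_0u^2=O\big((\varepsilon+|u|+\|z\|)u^2\big),\qquad\log\frac{V_q(y)}{|u|^q}=O(\varepsilon+|u|),\qquad\log\vartheta(q)=O(\varepsilon).
$$
Each left-hand side is holomorphic in $q$ and vanishes at $q=0$. By Cauchy's estimates, on $|q|\le\bar p$ the same bounds hold after dividing by $q$ or differentiating in $q$. This gives (8), with $\log\vartheta$ in place of $\Lambda$, together with the stated error bounds.

The constants so far do not involve $\kappa$. Choose $\kappa$ small, and then $r_1$ and $\varepsilon$ small relative to $\kappa$. Then $\Gamma_q$ and $\tilde\Gamma_q$ lie between $C_0/2$ and $2C_0$, and (7) gives $G(y)\in\mathcal K$.

**Identifying the eigenvalue.** The matrices $\mathcal DG(0)$ preserve $\mathcal K$. The first component of the eigenvalue equation says that they multiply the expectation of $|u|^qh_0^q(z)$ by exactly $\vartheta(q)$. So for $y\in\mathcal K$, the moment $\mathbb E\|\Pi_ty\|^q$ is comparable to $\vartheta(q)^t\|y\|^q$. The cone contains a basis of $\mathbb R^d$, and therefore $\Lambda(q)=\log\vartheta(q)$ for $q\ge0$.

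Differentiating the same equation at $q=0$ shows that $\log\|\Pi_ty\|-t\vartheta'(0)$ is, up to a bounded term, a martingale with bounded increments. Applying this to a basis gives $\gamma=\vartheta'(0)$. $\blacksquare$

## III Proof of Lemma 3

The first diagonal block of $T_q$ is $\mathbb E\,T[A]$, where $A=I-\eta H_{\mathcal B}$ and $T[A]\varphi=g_0^q\,\varphi\circ Z_0$. The operator $T[A]$ is holomorphic in $A$ on a fixed complex neighborhood of $I-\eta_{\rm GD}H$. Let $\bar A=I-\eta H$. A second-order expansion around $\bar A$ gives
$$
\|\mathbb E\,T[A]-T[\bar A]\|=O(\nu).
$$
The operator $T[\bar A]$ has the eigenfunction $1$, with eigenvalue $(\eta\lambda-1)^q$. By the perturbation fact in App. II, $\varphi=h_0^q-1$ is $O(\nu)$. Also, $(T[\bar A]\varphi)(0)=(\eta\lambda-1)^q\varphi(0)=0$. Evaluating the eigenvalue equation at $z=0$ yields
$$
\vartheta(q)=\mathbb E\,g_0(0)^q+\big((\mathbb E\,T[A]-T[\bar A])\varphi\big)(0)=\mathbb E(\eta\chi_{\mathcal B}-1)^q+O(\nu^2).
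$$
The error is holomorphic in $q$ and vanishes at zero, so it is $O(|q|\nu^2)$. Taking logarithms proves the expansion.

The construction also applies to complex $\eta$ in a disk of fixed radius around $\eta_{\rm GD}$. On that disk, $q^{-1}\log\vartheta(q)=\log(\eta\lambda-1)+O(\varepsilon)$. Cauchy's estimate gives
$$
\partial_\eta\big(\Lambda(q)/q\big)=\frac{\lambda}{\eta\lambda-1}+O(\varepsilon)>0\qquad\text{on }I_\varepsilon.\qquad\blacksquare
$$

## IV Proof of Theorem 1

Here constants may depend on all the batch losses. For each critical batch, apply Lemma 1 to $\mathcal L_{\mathcal B}$, and denote the coordinates by $\Phi_{\mathcal B}$. In these coordinates, $\psi_{\mathcal B}$ is a deterministic $\delta$-perturbation of its normal form. If some critical batch has $C_0<0$, then (15) and the argument following it prove instability.

Suppose that all critical batches have $C_0>0$. Choose circular double cones $\mathcal K_{\mathcal B}$ around their top eigenvectors, narrow enough to meet only at the origin. Near the origin, and for small $\delta$, each critical map $\psi_{\mathcal B}$ preserves its own cone. Outside that cone, it contracts the Euclidean norm by a fixed factor. The maps of noncritical batches contract the norm everywhere near the origin.

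Define $W(x)=\|\Phi_{\mathcal B}(x)\|$ on $\mathcal K_{\mathcal B}$, and $W(x)=\|x\|$ outside all the cones. Then $W(x)=\|x\|(1+O(\|x\|))$. Using (9), for small $x$ we get
$$
W(\psi_{\mathcal B}(x))\le\begin{cases}W(x)\big(1+K\delta-cW(x)^2\big),&\mathcal B\text{ critical and }x\in\mathcal K_{\mathcal B},\\(1-c)\,W(x),&\text{otherwise.}\end{cases}
$$
For small $r$ and $K\delta\le cr^2/4$, the set $\{\|x\|\le r,\ W(x)\le r/2\}$ is invariant under every batch. At each $x\ne0$, at most one batch falls in the first case, and its probability is at most $1/2$. Hence
$$
\mathbb EW(x_{t+1})\le(1-c/2+K\delta)\,\mathbb EW(x_t),
$$
which gives exponential convergence for small $\delta$. $\blacksquare$

## V Proof of Theorem 4

The first claim is (11). By (9) and (7), both $|u_t|$ and $\|z_t\|$ are eventually $O(\sqrt\varepsilon)$. From then on, $\Gamma_q(y_t)$ and $\tilde\Gamma_q(y_t)$ equal $C_0(1+O(\sqrt\varepsilon))$, while $V_q(y_t)$ and $\|x_t\|^q$ equal $|u_t|^q(1+O(\sqrt\varepsilon))$.

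Identity (13) holds for every $q$, and at $q=0$ the reweighted chain is SGD itself. By (11) and the Borel–Cantelli lemma, $\ell(y_t)/t\to0$ almost surely. Since $Y_t$ has bounded increments, also $Y_t/t\to0$. Therefore
$$
\frac1t\sum_{k<t}\tilde\Gamma_0(y_k)u_k^2\to\gamma ,
$$
which is the case $j=1$.

For $q=2i>0$, the function $V_q$ is bounded. The martingale strong law shows that the time average of $\mathbb E[V_q(y_{k+1})\mid y_k]-V_q(y_k)$ tends to zero. Substituting (8) and dividing by $e^{\Lambda(q)}$,
$$
\frac1t\sum_{k<t}V_q(y_k)\Big[\big(1-e^{-\Lambda(q)}\big)-\big(1-e^{-q\Gamma_q(y_k)u_k^2}\big)\Big]\to0 .
$$
Since $0<q\gamma\le\Lambda(q)=O(\varepsilon)$, it follows that
$$
\frac1t\sum_{k<t}|u_k|^{q+2}=\big(1+O(\sqrt\varepsilon)\big)\frac{\Lambda(q)}{qC_0}\cdot\frac1t\sum_{k<t}|u_k|^q+o(1).
$$
Induction on $j$ completes the proof. $\blacksquare$

## VI Proof of Theorem 5

Fix $\varepsilon=\varepsilon_0$ for $r=r_0$, and call a batch *good* if it satisfies (2). Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963, Sec. 6). It states that a batch average of numbers in $[-M,M]$ deviates from its mean by at least $a$ with probability at most $2e^{-Ba^2/(2M^2)}$. Applying it to each entry of the derivatives gives
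$$
\beta:=\mathbb P(\mathcal B\text{ is not good})\le Ke^{-cB},\qquad m_3=O(B^{-3/2}),\qquad\sup_x\mathbb E\|\psi_{\mathcal B}(x)-\psi(x)\|=O(B^{-1/2}).
$$
For large $B$ we have $\eta\in I_\varepsilon$. Let $\Lambda^\circ$ be the moment exponent for batches conditioned to be good. Conditioning changes the expectation of a bounded quantity by $O(\beta)$, so Lemma 3 gives
$$
\Lambda^\circ(q)=2q(\eta/\eta_{\rm GD}-1)+2q(q-1)s^2+O(B^{-3/2}).\tag{18}
$$

**Lower bound.** The first $t$ batches are all good with probability $(1-\beta)^t$. Conditioned on this event, Sec. 6.3 applies. For aligned $x_0$, the lower limit is thus at least $\min_{[0,p]}\Lambda^\circ+\log(1-\beta)$, and (18) gives the claim.

**Upper bound.** Fix $0<q\le p$, and build $N$ as in Sec. 6.2 for the conditioned batches. Taking $r_0$ small, we may assume $N\le1$ on $U$. Define $W=(N\circ\Phi)^q$ on $\Phi^{-1}(U)$, and $W=e^\Xi$ elsewhere. Then $c\|x\|^p\le W(x)\le e^{\Xi(x)}$ everywhere. On each fixed bounded set, $W$ is comparable to $\|x\|^q$, uniformly in $q$.

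Let $x\in\Phi^{-1}(U)$. By (10), the good batches contribute at most $e^{\Lambda^\circ(q)}W(x)$ to $\mathbb EW(\psi_{\mathcal B}(x))$. Every batch satisfies $\|\psi_{\mathcal B}(x)\|\le K\|x\|$, so the remaining batches contribute at most $K\beta W(x)$.

Let $x\notin\Phi^{-1}(U)$. The difference $\psi_{\mathcal B}-\psi$ is uniformly bounded, so (6) gives
$$
\mathbb EW(\psi_{\mathcal B}(x))\le e^{\Xi(x)-c}\,\mathbb Ee^{K\|\psi_{\mathcal B}(x)-\psi(x)\|}\le e^{-c}\big(1+KB^{-1/2}\big)W(x)\le e^{\Lambda^\circ(q)}W(x).
$$
The last step holds for large $B$, because $\Lambda^\circ(q)=O(1/B)$.

Together, these bounds give $\mathbb E\|x_t\|^p\le K(e^{\Lambda^\circ(q)}+K\beta)^tW(x_0)$. Taking the exponential rate, minimizing over $q$, and using (18) proves the theorem. $\blacksquare$

**Robust regression.** Let $f_i(x)=\log\cosh\langle a_i,x\rangle$. Its derivatives of orders one to five are bounded. At the origin, $H=\frac1n\sum_ia_ia_i^{\rm T}$ and the third derivative of $\mathcal L$ vanishes, so
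$$
C_0=\frac2{3\lambda n}\sum_i\langle a_i,v\rangle^4>0 .
$$
We check (6) with $\Xi(x)=\|x\|$. Write $\nabla\mathcal L(x)=H(x)x$, where
$$
H(x)=\frac1n\sum_i\frac{\tanh\langle a_i,x\rangle}{\langle a_i,x\rangle}\,a_ia_i^{\rm T}
$$
and the ratio is read as $1$ at zero. Since $0\prec H(x)\preceq\lambda I$, we have $\|\psi(x)\|\le\|x\|$, with equality only if $H(x)x=\lambda x$. For $x\ne0$ this is impossible, because $x^{\rm T}H(x)x<x^{\rm T}Hx\le\lambda\|x\|^2$. By continuity, the decrease is uniform on compact sets that avoid the origin.

Finally, convexity gives $\langle x,\nabla\mathcal L(x)\rangle\ge\mathcal L(x)\ge c\|x\|-\log2$. As $\nabla\mathcal L$ is bounded, $\|\psi(x)\|^2\le\|x\|^2-c\|x\|+K$. The decrease is therefore also uniform for large $\|x\|$, and (6) holds.
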